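\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title[Anticodes in $b$-symbol read channels]{Anticodes in $b$-symbol Read Channels: An Asymptotic Diametric Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sphere-packing bound for $b$-symbol codes, and the recurrence of Verma, Patanker and Singh that extends it, use only the size and the diameter of a ball. We ask how large a set of given $b$-symbol diameter can be. For all fixed $q,b\geq2$ and $0<\delta<1$, we determine the exponential growth rate of the largest set of $q$-ary words of length $n$ and diameter at most $\delta n$. A ball attains this rate precisely when $\delta$ is at most an explicit threshold $\delta_*<1$. Beyond the threshold the rate is linear in $\delta$, and it is attained by the product of a shorter ball and a full space. For binary symbol pairs $\delta_*\approx0.455$, in contrast with Kleitman's theorem for the Hamming distance. We also prove an upper bound for every finite length, and we show that, once puncturing is allowed, no substitute for the ball improves the recurrence by an exponential factor. The proof compares the diameter with a mean width, which is estimated by coupling a random word with a Markov chain.
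\end{abstract}

\maketitle

\section{Introduction}
An anticode of diameter $D$ is a set whose pairwise distances are all at most $D$. Large anticodes give upper bounds on codes \cite{Del,AAK}, and the problem of finding the largest ones is called the diametric problem. For the Hamming distance it is solved. Kleitman \cite{Kle} proved that balls are optimal among binary anticodes of even diameter $D<n$. For general alphabets, Ahlswede and Khachatrian \cite{AK} proved that some product of a ball and a full space is optimal; see also \cite{FT}. The problem has also been studied for the sum-rank, Ulam and Levenshtein distances \cite{BGR,DD,BEY}.

The $b$-symbol distance counts the cyclic windows of $b$ consecutive positions on which two words differ. It was introduced for $b=2$ by Cassuto and Blaum \cite{CB}, and in general by Yaakobi, Bruck and Siegel \cite{YBS}. Let $A_b(n,d,q)$ be the largest size of a $q$-ary code of length $n$ and minimum $b$-symbol distance at least $d$, and let $B_b(n,r)$ be the size of a ball of radius $r$. Ball sizes and sphere-packing bounds were obtained in \cite{CB,CL,SF}. Extending a result of Chen and Liu \cite{ChL} for $b=2$, Verma, Patanker and Singh \cite[Theorem 3.3]{VPS} proved the recurrence
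\begin{equation}\label{rec}
A_b(n,d,q)\leq \frac{q^m}{B_b(m,r)}\,A_b(n-m,d-2r-b+1,q)
\end{equation}
for $b\leq d-2r\leq n-m$ and $0\le r\le m$. Their argument works with any set of diameter $2r$ in place of the ball. It is therefore natural to ask for the largest size $M_b(n,D,q)$ of an anticode of length $n$ and $b$-symbol diameter $D$.

The closest earlier result that we know concerns $D=n-1$. Chung, Graham, Frankl and Shearer \cite{CGFS} showed that a binary family in which any two words agree on some window has at most $2^{n-b}$ members; see also \cite{FSS}. We know of no diametric theorem for $b\geq2$ with $D/n$ tending to a limit in $(0,1)$. The shifting technique used for the Hamming distance exchanges pairs of coordinates, and such exchanges do not preserve the $b$-symbol distance.

In this paper we determine the exponential growth rate of $M_b(n,D,q)$ for all fixed $q,b\geq2$. Let $\varphi(r)$ be the growth rate of a ball of relative radius $r$. In Section \ref{pre} we define constants $\gamma\in(1/q,1)$ and $\delta_*\in(0,1)$ depending on $q$ and $b$. For $0<\delta<1$ we prove
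\[
\lim_{n\to\infty}\frac1n\log_q M_b(n,\lfloor\delta n\rfloor,q)=
\begin{cases}\varphi(\delta/2),&\delta\leq\delta_*,\\ 1-(1-\delta)\log_q(1/\gamma),&\delta\geq\delta_*.\end{cases}
\]
The upper bound comes from an inequality valid at every length. One case of it says that a family in which any two words agree on at least $t$ windows has at most $\gamma^{t-2}q^n$ members. The base $\gamma$ is best possible. This is the $b$-symbol counterpart of the bound $(q-1)^{-t}q^n$ given by Frankl's random walk method \cite{Fra} for $b=1$. We do not determine $M_b(n,D,q)$ exactly. Table \ref{tab1} compares the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Range} & $b=1$ & $b\geq2$\\ \hline
$q=2$, $D=n-1$ & exact \cite{Kle} & exact \cite{CGFS}\\ \hline
all $q$, $n$ and $D$ & exact \cite{Kle,AK} & upper bound, Theorem \ref{finite}\\ \hline
all $q$, $D/n\to\delta\in(0,1)$ & exact \cite{Kle,AK} & growth rate, Theorem \ref{asym}\\ \hline
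\end{tabular}
\medskip
\caption{Results on $M_b(n,D,q)$.}\label{tab1}
\end{table}

We follow the route by which Urysohn's inequality yields the Euclidean isodiametric inequality: the diameter is at least a mean width, and the mean width controls the size. For the Hamming cube, a sharp inequality of the latter kind is due to Barvinok and Samorodnitsky \cite[Theorem 3.9]{BS}, who derive it from Harper's theorem. We use instead a coupling built one coordinate at a time, an idea of Marton \cite{Mar}. The main work is to make this coupling sharp for a ball and for the full space simultaneously, although the windows overlap.

Section \ref{pre} contains the notation and the growth rate of balls. Section \ref{red} reduces the problem to an entropy inequality, which is proved in Section \ref{ent}. Section \ref{main} gives the bounds on anticodes and their consequences for \eqref{rec}.

\section{Preliminaries}\label{pre}
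Fix integers $q,b\geq2$. The alphabet is $\Z_q$, so $q$ need not be a prime power. For $n\geq b$ and $x\in\Z_q^n$, let $w_b(x)$ be the number of $j$ for which $(x_j,\dots,x_{j+b-1})\neq0$, with indices read modulo $n$, and let $d_b(x,y)=w_b(x-y)$. We also use the non-cyclic set
\[
N(x)=\{1\leq j\leq n:\ x_i\neq0\text{ for some }i\text{ with }j\leq i\leq\min(n,j+b-1)\}.
\]
Clearly $|N(x)|\leq w_b(x)\leq|N(x)|+b-1$. The set $N(x)$ depends only on the support of $x$, which we regard as a binary word. The number of ones in a binary word $x$ is $|x|$.

For $z>0$, let $\lambda=\lambda(z)>1$ be the unique solution of
\begin{equation}\label{lam}
(q-1)\sum_{k\geq1}z^{\min(k,b)}\lambda^{-k}=1,
\end{equation}
and put $\rho(z)=z\lambda'(z)/\lambda(z)$. View the terms of \eqref{lam} as the probabilities that a random integer $\tau$ equals $k$. Differentiating twice with respect to $\ln z$ gives
\[
\rho=\frac{\E\min(\tau,b)}{\E\tau},\qquad \frac{d\rho}{d\ln z}=\frac{\E(\min(\tau,b)-\rho\tau)^2}{\E\tau}>0 .
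\]
Thus $\ln\lambda$ is a positive, increasing and strictly convex function of $\ln z$, and so $\rho(z)\to0$ as $z\to0$. Also $\lambda(1)=q$ and $\rho(1)=1-q^{-b}>1/2$. These facts justify the following definition.

\begin{definition}
Let $\gamma$ be the unique number in $(0,1)$ with $\lambda(\gamma^2)=q\gamma$, and let $\delta_*=2\rho(\gamma^2)$.
\end{definition}

We have $\gamma>1/q$. By convexity $\delta_*<1$, and for $0<g<1$ we have $\lambda(g^2)<qg$ if and only if $g>\gamma$. For $z<1$ the number $\lambda(z)$ decreases as $b$ grows, and hence so does $\gamma$. For $b=2$, removing the factor $\gamma-1$ from \eqref{lam} leaves
\begin{equation}\label{pair}
(q-1)\gamma^2+(q^2-1)\gamma=q.
\end{equation}

For $0<z\leq1$ and $m\geq0$, define $\omega_m=(q-1)\sum_{k\geq1}z^{\min(m+k,b)}\lambda^{-k}$. Then $1=\omega_0\geq\omega_1\geq\dots\geq\omega_{b-1}=\omega_b=\cdots$, and
\begin{equation}\label{om}
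\lambda\omega_{m-1}=(q-1)z^{\min(m,b)}+\omega_m\qquad(m\geq1).
\end{equation}
Since $\lambda>1$, it follows for $z<1$ that
\begin{equation}\label{omlow}
\omega_1\geq1-(q-1)z,\qquad \omega_b\geq1-\frac{(q-1)z}{1-z}.
\end{equation}
Let $\nu_z$ be the probability measure on $\{0,1\}^n$ given by
\[
\nu_z(x)=(q-1)^{|x|}z^{|N(x)|}/Z_n(z),
\]
where $Z_n(z)$ is the normalizing constant. The next lemma is a routine computation.

\begin{lemma}\label{ball}
For $0<z\leq1$ we have $\lambda^n\leq Z_n(z)\leq\lambda^n/\omega_b$. If $r_n/n\to r\in(0,1-q^{-b})$, then
\[
\lim_{n\to\infty}\frac1n\log_qB_b(n,r_n)=\varphi(r):=\min_{0<z\leq1}\log_q\bigl(\lambda(z)z^{-r}\bigr),
\]
and the minimum is attained only where $\rho(z)=r$.
\end{lemma}
\begin{proof}
Let $m(x)$ be the number of trailing zeros of $x$. Appending a one to $x$ increases $|N(x)|$ by $\min(m(x)+1,b)$, and appending a zero leaves it unchanged. By \eqref{om} and induction, $\sum_x(q-1)^{|x|}z^{|N(x)|}\omega_{m(x)}=\lambda^n$. This gives the first claim.

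For the second, $B_b(n,r_n)\leq Z_n(z)z^{-r_n}$ gives the upper bound. Now take $z$ with $\rho(z)<r$. Under $\nu_z$ we have $\E e^{s|N|}=Z_n(ze^s)/Z_n(z)$, so Markov's inequality with small $s$ of either sign shows that $|N|/n\to\rho(z)$ in probability. Hence at least $\lambda^nz^{-\rho(z)n}e^{-o(n)}$ words of $\Z_q^n$ have weight $(\rho(z)+o(1))n$. Let $\rho(z)$ increase to $r$. The last claim follows from strict convexity.
\end{proof}

\section{From $b$-symbol diameter to mean width}\label{red}
Fix $\sigma\in[1/2,2/3]$. Let $\xi_0,\xi_1,\dots$ be the Markov chain on $\{0,1\}$ that starts from a uniform bit and repeats its current bit with probability $\sigma$. Put $T=\{1\leq j\leq n:\xi_j=1\}$. For a random word $X\in\{0,1\}^n$, define
\[
\cH(X)=H(X)+\E|X|\ln(q-1),\qquad R(X)=\max\E|N(X)\cap T|.
\]
Here $H$ is Shannon entropy with natural logarithms, and the maximum is over all couplings of $X$ and $T$.

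\begin{lemma}\label{width}
If $\cA\subseteq\Z_q^n$ is a nonempty anticode of diameter $D$, then there is a random word $X$ with $\ln|\cA|\leq\cH(X)$ and $R(X)\leq D/2$.
\end{lemma}
\begin{proof}
We first apply the usual compression. Fix a coordinate $i$ and group the words of $\cA$ by their other coordinates. In each group, say of $k$ words, replace the $i$-th symbols by $0,\dots,k-1$. If two new words differ at $i$, then one of their groups has at least two words, so these groups already contained two words differing at $i$. Hence the set of positions where two new words differ is contained in the corresponding set for two old words, and the diameter does not grow. Each change lowers the sum of all symbols, viewed as integers. We may therefore assume that $\cA$ is closed under replacing symbols by $0$.

Given $x,y\in\cA$, set $y$ to zero on the support of $x$. The result lies in $\cA$ and differs from $x$ on the union of the two supports. So $|N(x)\cup N(y)|\leq D$, and for every $T$,
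\[
\max_{x\in\cA}|N(x)\cap T|+\max_{y\in\cA}|N(y)\setminus T|\leq D.
\]
The two terms have equal expectations, because $T$ and its complement have the same law. Take $X$ to be the support of a uniform element of $\cA$. Then $R(X)\le D/2$, and $\ln|\cA|\leq\cH(X)$ because at most $(q-1)^{|x|}$ words have support $x$.
\end{proof}

We thus need a lower bound on $R(X)$ in terms of $\cH(X)$. \emph{From here to the end of the proof of Proposition \ref{crit} we take}
\[
z=\gamma^2,\qquad\lambda=q\gamma,\qquad\theta=\ln(1/z).
\]
For $0\leq h\leq1$, put
\[
H_q(h)=-h\ln h-(1-h)\ln(1-h)+h\ln(q-1),\qquad\Phi(h)=\frac{H_q(h)-\ln\lambda}{\theta}.
\]

We reveal $X$ and $\xi$ from left to right. When $X_i=1$, all the ones among the latest $b$ bits of $\xi$ count towards $|N(X)\cap T|$. So we keep track of the recent ones that have not been counted yet.

A \emph{record} is either a nonempty binary string, written with its oldest bit first, or the symbol $+$. Leading zeros are ignored, so that $01=1$ and $00=0$. The symbol $+$ means that the current bit is a one that has already been counted. Its last bit is declared to be $1$, and $|{+}|=0$. We write $[u]$ for the point mass at the record $u$.

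To \emph{lower} a binary record is to change some of its ones to zeros. For measures of equal mass, $\beta\succeq\beta'$ means that $\beta'$ arises from $\beta$ by randomly lowering records. If $u$ has law $\alpha$, we denote by $\alpha K$ the law of the record obtained by appending the next bit of the chain, started from the last bit of $u$. Appending a bit to $+$ gives that bit alone.

Put $c=(2\sigma-1)/(2-2\sigma)\in[0,1/2]$. Let $f(u)=|u|$ if the last bit of $u$ is $1$, and $f(u)=|u|-c$ otherwise. Extend $f$ linearly to measures. Since $\sigma-c(1-\sigma)=(1-\sigma)(1+c)=1/2$, every probability measure $\alpha$ satisfies
\begin{equation}\label{drift}
f(\alpha K)=f(\alpha)+1/2.
\end{equation}

\begin{definition}
A \emph{system} is a finite list of probability measures, called \emph{states}, supported on $+$ and the records of length at most $b-1$. Each state $\alpha$ has a \emph{value} $V(\alpha)\leq1/2$. The list must contain $[+]$ with value $0$ and $[0]$ with value $-c$.

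A \emph{move of mass $h$} from a state $\alpha$ is a decomposition into nonnegative measures
\[
\alpha K=\mu+\beta,\qquad\beta\succeq\sum_it_i\alpha_i,
\]
where $\mu$ has mass $h$, the $\alpha_i$ are states, and $t_i\geq0$. Its \emph{gain} is $f(\mu)+\sum_it_iV(\alpha_i)-V(\alpha)$. The system is \emph{good} if, for every state and every $h\in[0,1]$, some move of mass $h$ has gain at least $\Phi(h)$.
\end{definition}

A convex combination of moves from one state is again a move, and masses and gains combine linearly.

\begin{lemma}\label{couple}
If a good system exists, then $\cH(X)\leq n\ln\lambda+\theta(R(X)+1)$ for every random word $X\in\{0,1\}^n$.
\end{lemma}
\begin{proof}
Consider a word $x\in\{0,1\}^k$, a record $u$, and bits $\xi_1,\dots,\xi_k$. Write $u$ in the positions $\dots,-1,0$, writing nothing if $u=+$, and write $\xi_j$ in position $j$ for $1\le j\le k$. The \emph{score} is the number of positions $j$ that hold a one and satisfy $j\leq i\leq j+b-1$ for some $i$ with $x_i=1$. Let $R(X,\alpha)$ be the largest expected score over all couplings of $X$ with $(u,\xi)$, where $u$ has law $\alpha$ and the chain $\xi$ starts from the last bit of $u$.

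Mixing couplings shows that $R(X,\alpha)$ is concave in $\alpha$. It is also monotone under $\succeq$. Indeed, as $\sigma\geq1/2$, a chain started from $1$ can be coupled so as to stay above a chain started from $0$.

We claim that for every state $\alpha$ and every $X\in\{0,1\}^k$,
\begin{equation}\label{claim}
R(X,\alpha)\geq V(\alpha)-\tfrac12+(\cH(X)-k\ln\lambda)/\theta.
\end{equation}
This is clear for $k=0$. For $k\geq1$, let $h=\Pr(X_1=1)$, and let $X^e$ be $(X_2,\dots,X_k)$ conditioned on $X_1=e$. Then
\[
\cH(X)=H_q(h)+h\cH(X^1)+(1-h)\cH(X^0).
\]
Take a move of mass $h$ with gain at least $\Phi(h)$. Sample the extended record $v=u\xi_1$, which has length at most $b$, and set $X_1=1$ with probability $\mu(v)/(\alpha K)(v)$.

If $X_1=1$, all the ones of $v$ score. The rest of the score is that of $X^1$ with the record $v^*$, where $v^*=+$ if $\xi_1=1$ and $v^*=0$ otherwise. If $X_1=0$, the score is that of $X^0$ with the record $v$. In each case we continue with an optimal coupling. Given $v$ and $X_1$, the later bits still form a chain started from $\xi_1$, so both marginals are correct. Concavity and monotonicity give
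\[
R(X,\alpha)\geq\sum_v\mu(v)\bigl(|v|+R(X^1,[v^*])\bigr)+\sum_it_iR(X^0,\alpha_i).
\]
Since $|v|+V([v^*])=f(v)$, induction gives \eqref{claim}.

Finally, $R(X)=R(X,\frac12[+]+\frac12[0])$. The lemma follows from concavity, \eqref{claim} and $c/2+1/2\leq1$.
\end{proof}

\section{An entropy inequality for $b$-symbol read channels}\label{ent}
We now construct good systems. Let $G_m=-(\ln\omega_m)/\theta$ and $g_m=G_m-G_{m-1}\geq0$. Thus $G_0=0$ and $G_b=G_{b-1}$. We begin with three lemmas. The first lists lines lying above $\Phi$.

\begin{lemma}\label{lines}
For $0\leq h\leq1$ we have:
\begin{enumerate}
\item[(i)] $\Phi(h)\leq a+sh$ whenever $z^a(1+(q-1)z^s)\leq\lambda$;
\item[(ii)] $\Phi(h)\leq\ell_m(h):=mh+(1-h)G_m-G_{m-1}$ for $1\leq m\leq b$;
\item[(iii)] $\Phi(h)\leq a+sh$ whenever $1+(q-1)q^{-2s}\leq q^{2a}$. In particular, $\Phi(h)\leq1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
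For $y>0$, Jensen's inequality gives $H_q(h)+h\ln y\leq\ln(1+(q-1)y)$. Taking $y=z^s$ proves (i). By \eqref{om}, part (ii) is the case $a=g_m$, $s=m-G_m$ of (i). Since $\theta\leq2\ln q$, we have
\[
\Phi(h)=\frac12-\frac{\ln q-H_q(h)}{\theta}\leq\frac{H_q(h)}{2\ln q}.
\]
Taking $y=q^{-2s}$ now proves (iii).
\end{proof}

\begin{lemma}\label{num}
\begin{enumerate}
\item[(i)] If $q\geq3$, then $(q-1)z\leq1/4$, $g_1\leq1/7$, and $g_{m+1}\leq g_m/5$ for $m\geq1$.
\item[(ii)] If $q=2$ and $b\geq3$, then $1/4<z<0.264$, $G_b\leq1/2$, and
\[
0.2\leq G_1\leq0.208,\qquad0.25\leq G_2\leq0.271,\qquad g_m\leq0.071\,z^{m-2}\quad(m\geq2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta_m=\omega_{m-1}-\omega_m=(q-1)(1-z)\sum_{k=1}^{b-m}z^{m-1+k}\lambda^{-k}$. Then
\[
\Delta_{m+1}\leq z\Delta_m,\qquad\Delta_m\leq\theta g_m\leq\Delta_m/\omega_b.
\]

(i) Since $\gamma$ decreases with $b$, equation \eqref{pair} gives $\gamma<0.346$ for $q=3$ and $\gamma<q/(q^2-1)$ for $q\geq4$. Hence $(q-1)z\leq1/4$ and $z\leq1/8$. By \eqref{omlow}, $\omega_1\geq3/4$ and $\omega_b\geq5/7$. So $g_1\leq\ln(4/3)/\ln8<1/7$, and $g_{m+1}\leq zg_m/\omega_b\leq g_m/5$.

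(ii) For $b=3$, substituting $0.513^2$ for $z$ and $1.026$ for $\lambda$ makes the left side of \eqref{lam} less than $0.99$. Hence $1/2<\gamma<0.513$ for all $b\geq3$, and $\theta>4/3$. By \eqref{om}, $\omega_1=2z^{1/2}-z$ and $\omega_2=4z-2z^{3/2}-z^2$. Therefore
\[
G_1\leq a\iff z^{a-1/2}+z^{1/2}\leq2,\qquad G_2\leq a\iff z^{a-1}+2z^{1/2}+z\leq4.
\]
Both sums are convex in $\ln z$, and equality holds at $z=1$. So these expressions for $G_1$ and $G_2$ are nonincreasing in $z$. At $\gamma=1/2$ they equal $0.2075\ldots$ and $0.2702\ldots$, and at $\gamma=0.513$ they exceed $0.202$ and $0.252$. Finally, $\Delta_1=(1-\gamma)^2$. Thus $\Delta_2\leq1/16$ and $\omega_b\geq1-\Delta_1/(1-z)=2\gamma/(1+\gamma)\geq2/3$. This gives $G_b\leq1/2$ and $g_m\leq\frac9{128}z^{m-2}$.
\end{proof}

The third lemma handles moves of small mass. Given $1>\epsilon_1\geq\dots\geq\epsilon_b\geq0$ and $0\leq j\leq b-1$, let $S_j$ be the law of the record $1^L$, where $0\le L\leq j$ and $\Pr(L\geq i)=\epsilon_i$ for $1\leq i\leq j$. Here $1^0$ is the record $0$. Put $S_b=S_{b-1}$. Whenever $S_j$ is used as a state, its value is $G_j$. Define
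\[
s_1=\sigma\epsilon_1+(1-\sigma)(1-\epsilon_1),\qquad s_i=\sigma\epsilon_{i-1}\quad(2\leq i\leq b),\qquad\eta_i=\frac{s_i-\epsilon_i}{1-\epsilon_i}.
\]
Suppose that $j\geq1$, or that $j=0$ and $\sigma=1/2$. Then for $1\le i\leq j+1$, the records ending in $1^i$ have mass $s_i$ under $S_jK$.

\begin{lemma}\label{ladder}
Let $1\leq m\leq b$, and let $S_{m-1},\dots,S_b$ be states, with $\sigma=1/2$ if $m=1$. Suppose that $\eta_i\geq\eta_m$ for $i<m$, and that
\begin{equation}\label{cond}
\eta_i\geq\sigma\epsilon_i\quad(m\leq i\leq b),\qquad\sigma\epsilon_i-g_i\geq\epsilon_{i+1}-g_{i+1}\geq0\quad(m\leq i<b).
\end{equation}
Then for $m-1\leq j\leq b-1$ and $0\leq h\leq\eta_m$, there is a move of mass $h$ from $S_j$ with gain at least $\Phi(h)$. For $h=\eta_m$ there is one with gain at least $\ell_m(\eta_m)$.
\end{lemma}
\begin{proof}
For $m\leq i<b$ we have $\eta_i\geq s_{i+1}\geq\eta_{i+1}\geq0$. Let $m\leq i\leq j+1$ and $h=\eta_i$. Take for $\mu$ a part of $S_jK$ of mass $h$ with the longest terminal runs of ones. For $k\leq i$, the remaining records that end in $1^k$ have mass $s_k-h\geq(1-h)\epsilon_k$, because $h\le\eta_k$. So $\beta\succeq(1-h)S_i$. Also $f(\mu)=ih+\sum_{k=i}^j\sigma\epsilon_k$. The gain is therefore
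\[
\ell_i(\eta_i)+\sum_{k=i}^j(\sigma\epsilon_k-g_k)\geq\ell_i(\eta_i).
\]
The move with $\mu=0$ and $\beta\succeq S_{j+1}$ has gain $\ell_{j+1}(0)$. By mixing, we obtain gain at least $\ell_{j+1}$ on $[0,\eta_{j+1}]$. For $m\le i\le j$ and $h=\eta_{i+1}$ we have
\[
\ell_{i+1}(h)-\ell_i(h)=h+(1-h)g_{i+1}-g_i=\sigma\epsilon_i-g_i-(1-h)(\epsilon_{i+1}-g_{i+1})\geq0.
\]
So mixing also gives gain at least $\ell_i$ on $[\eta_{i+1},\eta_i]$. Apply Lemma \ref{lines}(ii).
\end{proof}

From now on we take $\sigma=1/2$ if $q\geq3$, $\sigma=3/5$ if $q=b=2$, and $\sigma=2/3$ if $q=2$ and $b\geq3$.

\begin{proposition}\label{crit}
A good system exists for all $q,b\geq2$.
\end{proposition}
\begin{proof}
\emph{Case 1: $q\geq3$.} Here $c=0$ and $s_1=1/2$. Take $\epsilon_i=\frac83g_i$, and use the states $[+]$ and $S_0=[0],S_1,\dots,S_{b-1}$. The state $[+]$ has the same moves and gains as $[0]$.

We check \eqref{cond} for $m=1$ using Lemma \ref{num}(i). The second condition reads $\frac13g_i\geq\frac53g_{i+1}\ge0$, which holds. For $i\geq2$ we have $\eta_i\geq\epsilon_{i-1}/2-\epsilon_i\geq\epsilon_i$. Since $\epsilon_1\leq8/21$, we also have $\eta_1\geq5/26>\epsilon_1/2$. Thus Lemma \ref{ladder} covers $h\leq\eta_1$, and at $\eta_1$ it gives gain at least
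\[
\ell_1(\eta_1)=\eta_1+\tfrac38(1-\eta_1)\epsilon_1=\tfrac3{16}+\tfrac58\eta_1.
\]
For $h\geq1/2$, let $\mu$ contain all records of $S_jK$ that end in $1$, and lower $\beta$ to a multiple of $[0]$. The gain is at least $\frac12+\sum_{k=1}^j(\epsilon_k/2-g_k)\geq\frac12$. Mixing gives gain at least $\frac3{16}+\frac58h$ on $[\eta_1,1/2]$. For this line, the condition in Lemma \ref{lines}(iii) is $y+(q-1)/y\leq q$ with $y=q^{5/8}$. It holds because $1\leq y\leq q-1$; for $q=3$ this uses $3^5\leq2^8$.

\smallskip
In the two binary cases every state satisfies $f(\alpha)\geq V(\alpha)$. By \eqref{drift}, the move of mass $1$ then has gain at least $1/2$. So once a move has gain at least $1/2$, all larger masses are covered. To cover the masses between two moves, it suffices to name a line above $\Phi$ that lies below both gains.

\smallskip
\emph{Case 2: $q=b=2$.} Here $c=1/4$ and $\gamma=(\sqrt{17}-3)/2$, so
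\[
z=0.31534\ldots,\qquad\lambda=1.12310\ldots,\qquad0.1849<G_1<0.185.
\]
Put $a=(1+4G_1)/5\in(0.3479,0.348)$. The states are $[+]$, $[0]$ and $Y=a[1]+(1-a)[0]$, with $V(Y)=G_1=f(Y)$. All three satisfy $V=f$. By \eqref{drift}, a move in which no record is lowered has gain $1/2$.

From $[+]$, take $\mu=h[1]$ and $\beta\succeq(1-h)Y$ for $0\le h\leq(0.6-a)/(1-a)$. The gain is $\ell_1(h)$. From $[0]$, do the same for $0\le h\leq(0.4-a)/(1-a)$. The gain is $\ell_1(h)+1/4$. In both cases nothing is lowered at the right endpoint, so these two states are covered.

We have $YK=0.6a[11]+0.4a[10]+0.4(1-a)[1]+0.6(1-a)[0]$. Each of the following moves satisfies $\beta\succeq(1-h)Y$.
\[
\begin{array}{l|l|l|l}
\mu&h&\text{gain at least}&\text{line to the next row}\\ \hline
0&0&\ell_2(0)&\ell_2\\
0.18[11]&0.18&\ell_2(0.18)\geq0.326&0.14+h\\
0.208[11]+0.042[10]&0.25&0.401&0.238+0.65h\\
0.6a[11]+0.4a[10]+(0.4-a)[1]&0.4&1/2&
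\end{array}
\]
The two numerical lines lie above $\Phi$ by Lemma \ref{lines}(i), since $z^{0.14}(1+z)$ and $z^{0.238}(1+z^{0.65})$ are both less than $1.12$.

\smallskip
\emph{Case 3: $q=2$ and $b\geq3$.} Here $c=1/2$. Take $\epsilon_1=0.39$ and $\epsilon_i=0.19z^{i-2}$ for $2\leq i\leq b$. Thus $S_2=0.19[11]+0.2[1]+0.61[0]$. The states are $[+]$, $[0]$, $S_2,\dots,S_{b-1}$, and
\[
U=\tfrac15(2[1]+3[0]),\qquad W=\tfrac17([10]+2[1]+4[0]),\qquad Y=\tfrac12([1]+[0]),
\]
with $V(U)=f(U)=1/10$, $V(W)=f(W)=1/14$ and $V(Y)=G_1$. By Lemma \ref{num}(ii), $f(Y)=1/4\geq G_1$ and $f(S_j)=0.275+\sum_{i=3}^j\epsilon_i\geq G_j$. We have
\begin{align*}
[+]K&=\tfrac13(2[1]+[0]),\qquad[0]K=\tfrac13([1]+2[0]),\\
UK&=\tfrac1{15}(4[11]+2[10]+3[1]+6[0]),\qquad YK=\tfrac16(2[11]+[10]+[1]+2[0]),\\
WK&=\tfrac1{21}([101]+2[100]+4[11]+2[10]+4[1]+8[0]),\\
S_2K&=\tfrac1{300}(38[111]+19[110]+40[11]+20[10]+61[1]+122[0]).
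\end{align*}
The four lines
\[
L_1=0.366+0.3h,\quad L_2=0.206+0.8h,\quad L_3=\tfrac16+h,\quad L_4=0.13+1.2h
\]
lie above $\Phi$ by Lemma \ref{lines}(iii). Indeed, the numbers $1.66$, $1.33$, $1.255$ and $1.19$, respectively, lie between $1+4^{-s}$ and $4^a$. We use the following moves, whose gains are estimated by Lemma \ref{num}(ii). The last column again gives the line to the next row.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|l|l|c}
\alpha&\mu&h&\beta\succeq&\text{gain at least}&\text{line}\\ \hline
{[+]}&0&0&Y&\ell_1(0)&\ell_1\\
&\frac13[1]&\frac13&\frac23Y&\ell_1(h)\geq0.466&L_1\\
&\frac49[1]&\frac49&\frac59U&1/2&\\ \hline
{[0]}&0&0&\frac56U+\frac16[0]&1/2&\\ \hline
U&0&0&S_2&0.15&L_4\\
&\frac{8[11]+[10]}{30}&\frac3{10}&\frac7{10}W&1/2&\\ \hline
W&0&0&S_2&0.178&L_3\\
&\frac{[101]+2[100]+4[11]}{21}&\frac13&\frac23W&1/2&\\ \hline
Y&0&0&S_2&\ell_2(0)&\ell_2\\
&0.175[11]&0.175&0.825S_2&\ell_2(h)\geq0.348&L_2\\
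&\frac{4[11]+[10]}{12}&\frac5{12}&\frac7{12}W&0.542&\\ \hline
S_2&\frac{38[111]}{300}&\frac{38}{300}&\frac{200S_2+55U+7[0]}{300}&0.296&L_3\\
&\frac{38[111]+19[110]+40[11]}{300}&\frac{97}{300}&\frac{140W+52.5U+10.5[0]}{300}&0.504&
\end{array}
\]
This covers $[+]$, $[0]$, $U$, $W$ and $Y$, and it covers $S_2$ for $h\geq38/300$.

For $j\geq3$, the measure $S_jK$ is obtained from $S_2K$ by prefixing ones to parts of $[111]$ and $[110]$. In the last two moves $\mu$ contains all of $[111]$. The prefixes therefore increase $f(\mu)$ by at least $\sum_{i=3}^j\sigma\epsilon_i\geq G_j-G_2$. So both moves are available from $S_j$, with the same lower bounds on their gains.

It remains to treat $h\leq38/300$ for $S_j$, $j\geq2$. We have $\eta_1>0.12$, $\eta_2>0.086$ and $0.076<\eta_3<0.084$. For $2\leq i<b$ we also have
\[
\eta_{i+1}\geq\sigma\epsilon_i-\epsilon_{i+1}\geq0.076z^{i-2}\geq\max(g_i,\epsilon_{i+1}),\qquad\epsilon_{i+1}\geq g_{i+1}.
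\]
So Lemma \ref{ladder} applies with $m=3$ and covers $h\leq\eta_3$. The gain at $\eta_3$ is at least $\ell_3(\eta_3)$, which is at least $\ell_2(\eta_3)$ because $\eta_3\geq g_2$. Since $\ell_2(38/300)<0.291$, the line $\ell_2$ covers $[\eta_3,38/300]$.
\end{proof}

We now let $z$ vary again. A correlation inequality extends the result to smaller $z$.

\begin{proposition}\label{all}
For $0<z\leq\gamma^2$ and every random word $X\in\{0,1\}^n$,
\[
\cH(X)\leq\ln Z_n(z)+(R(X)+1)\ln(1/z).
\]
\end{proposition}
\begin{proof}
For $z=\gamma^2$ this follows from Lemma \ref{couple}, Proposition \ref{crit} and Lemma \ref{ball}.

Regard $\cH$ and $R$ as functions of the law $P$ of $X$, and put
\[
Q(P)=\E_P|N|-R(P)=\min\E|N(X)\setminus T|.
\]
Stochastically ordered laws admit a monotone coupling \cite{Str}, so both $R$ and $Q$ are increasing in the stochastic order. Since $|N(x\vee y)|+|N(x\wedge y)|\leq|N(x)|+|N(y)|$, we have $\nu_z(x\vee y)\nu_z(x\wedge y)\geq\nu_z(x)\nu_z(y)$. By the FKG inequality \cite{FKG}, increasing functions are then nonnegatively correlated under $\nu_z$. Hence every law with an increasing density with respect to $\nu_z$ dominates $\nu_z$.

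In particular, $\nu_{\gamma^2}$ dominates $\nu_z$. The identity $\cH(\nu_z)=\ln Z_n(z)+\E_{\nu_z}|N|\ln(1/z)$ and the case already proved give $Q(\nu_{\gamma^2})\leq1$. Therefore
\begin{equation}\label{Rnu}
R(\nu_z)\geq\E_{\nu_z}|N|-1\qquad(0<z\leq\gamma^2).
\end{equation}

Write $z=e^{-t}$ and $\Xi(t)=\max_P(\cH(P)-tR(P))$. The maximum exists by continuity. Let $P$ be a maximizer, and let $x\leq y$ with $P(x)>0$. Moving mass $\varepsilon$ from $x$ to $y$ increases $R$ by at most $\varepsilon(|N(y)|-|N(x)|)$, as one sees by moving it back inside an optimal coupling. Letting $\varepsilon\to0$, we find that $P(y)>0$ and
\[
\ln\frac{P(x)}{P(y)}+(|y|-|x|)\ln(q-1)\leq t(|N(y)|-|N(x)|).
\]
Thus $P/\nu_z$ is increasing, and so $R(P)\geq R(\nu_z)$.

The function $\Xi$ is Lipschitz, and $\Xi'(t)=-R(P)$ wherever it is differentiable. By \eqref{Rnu}, for almost all $t\geq\ln(1/\gamma^2)$,
\[
\Xi'(t)\leq1-\E_{\nu_z}|N|=\frac{d}{dt}\bigl(t+\ln Z_n(e^{-t})\bigr).
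\]
Integrating from $t=\ln(1/\gamma^2)$ gives $\Xi(t)\leq t+\ln Z_n(e^{-t})$, as required.
\end{proof}

\section{Bounds on anticode size for $b$-symbol distance}\label{main}
We first give the bound for finite length.

\begin{theorem}\label{finite}
Let $q,b\geq2$, $n\geq b$ and $0\leq D\leq n$. Then
\[
M_b(n,D,q)\leq q^n\gamma^{\,n-D-2}.
\]
Moreover, for every $0<z\leq\gamma^2$,
\[
M_b(n,D,q)\leq2\lambda(z)^nz^{-D/2-1}.
\]
\end{theorem}
\begin{proof}
Take $X$ from Lemma \ref{width}. Lemma \ref{couple} and Proposition \ref{crit} give the first bound. Proposition \ref{all} gives $M_b(n,D,q)\leq Z_n(z)z^{-D/2-1}$. We have $z<1/3$ if $q=2$, and $(q-1)z\leq1/4$ if $q\geq3$. So $\omega_b\geq1/2$ by \eqref{omlow}, and $Z_n(z)\leq2\lambda(z)^n$ by Lemma \ref{ball}.
\end{proof}

\begin{theorem}[Asymptotic diametric theorem for $b$-symbol distance]\label{asym}
Fix $q,b\geq2$. If $n\to\infty$ and $D/n\to\delta\in(0,1)$, then
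\[
\frac1n\log_qM_b(n,D,q)\longrightarrow a(\delta):=
\begin{cases}\varphi(\delta/2),&\delta\leq\delta_*,\\ 1-(1-\delta)\log_q(1/\gamma),&\delta\geq\delta_*.\end{cases}
\]
This rate is attained by the product of $\Z_q^{n-m}$ and a ball of length $m$ and radius $r$, for suitable $m$ and $r$ with $n-m+2r+b-1\leq D$. For $\delta>\delta_*$ we have $a(\delta)>\varphi(\delta/2)$, so the ball of radius $\lfloor D/2\rfloor$ is exponentially smaller than an optimal anticode.
\end{theorem}
\begin{proof}
If $\delta\leq\delta_*$, the solution of $\rho(z)=\delta/2$ satisfies $z\leq\gamma^2$, and the second bound of Theorem \ref{finite} gives the upper bound $\varphi(\delta/2)$. If $\delta\geq\delta_*$, we use the first bound.

For the lower bound, let $b\leq m\leq n$ and consider the product in the statement. Two of its words differ on at most $2r$ of the $m-b+1$ non-wrapping windows within the last $m$ coordinates. So its diameter is at most $n-m+2r+b-1$. Put $r=\lfloor(D-n+m-b+1)/2\rfloor$. For $\delta\leq\delta_*$, take $m=n$ and apply Lemma \ref{ball}. For $\delta>\delta_*$, take $m=\lfloor\kappa n\rfloor$ with $\kappa=(1-\delta)/(1-\delta_*)$. Then $r/m\to\delta_*/2$. Since $\varphi(\delta_*/2)=1+(1-\delta_*)\log_q\gamma$, the rate of the product tends to
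\[
1-\kappa+\kappa\varphi(\delta_*/2)=1+(1-\delta)\log_q\gamma.
\]

Finally, for $\delta>\delta_*$ the number $a(\delta)$ is the value of $\log_q(\lambda(z)z^{-\delta/2})$ at $z=\gamma^2$. By Lemma \ref{ball}, this value exceeds the minimum $\varphi(\delta/2)$.
\end{proof}

Theorem \ref{asym} shows that the base $\gamma$ in Theorem \ref{finite} cannot be lowered. It also determines the limit of the code--anticode method. The translates of an anticode of diameter $d-1$ by the words of a code of minimum distance $d$ are disjoint, so $A_b(n,d,q)M_b(n,d-1,q)\leq q^n$. The best rate bound obtainable in this way is thus $1-a(\delta)$. It is better than the sphere-packing bound exactly when $\delta>\delta_*$. We do not claim that it improves on bounds of Elias or linear programming type.

We return to the recurrence \eqref{rec}. Let $m\geq b$, $n-m\geq b$ and $D+b\le d\le n$, and let $\cA\subseteq\Z_q^m$ be an optimal anticode of diameter $D$. Some translate of $\cA$ contains the last $m$ coordinates of at least a fraction $|\cA|/q^m$ of the words of a given code. By \cite[Lemma 3.2]{VPS}, the concatenation of two words of length at least $b$ satisfies $w_b(xy)\leq w_b(x)+w_b(y)+b-1$. Deleting those $m$ coordinates therefore gives
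\begin{equation}\label{genrec}
A_b(n,d,q)\leq\frac{q^m}{M_b(m,D,q)}\,A_b(n-m,d-D-b+1,q).
\end{equation}
The next result shows that \eqref{rec} already contains \eqref{genrec}, up to a subexponential factor.

\begin{corollary}
Fix $q,b\geq2$, and let $m\to\infty$ with $D/m\to\delta\in(0,1)$. There are $m'\leq m$ and $r$ such that, for all $n\geq m+b$ and $D+b\le d\le n$,
\[
\frac{q^{m'}}{B_b(m',r)}A_b(n-m',d-2r-b+1,q)\leq\frac{q^{m+o(m)}}{M_b(m,D,q)}A_b(n-m,d-D-b+1,q).
\]
\end{corollary}
\begin{proof}
By Theorem \ref{asym}, we can choose $m'$ and $r$ with $m-m'+2r+b-1\leq D$ and $M_b(m,D,q)\leq q^{m-m'+o(m)}B_b(m',r)$. Puncturing $m-m'$ consecutive coordinates lowers a $b$-symbol distance by at most $m-m'+b-1$. Hence $A_b(n-m',d-2r-b+1,q)\leq A_b(n-m,d-D-b+1,q)$.
\end{proof}

\begin{example}
For $q=b=2$ we have $\gamma=(\sqrt{17}-3)/2$. A binary family in which any two words agree on at least $t$ cyclically adjacent pairs of positions has at most
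\[
2^n\left(\frac{\sqrt{17}-3}{2}\right)^{t-2}
\]
members. For $\delta\geq\delta_*$ the optimal rate is $1-(0.8325\ldots)(1-\delta)$. Some values of the constants, rounded to three decimals, are listed below.
\[
\begin{array}{c|cccc}
(q,b)&(2,2)&(2,3)&(3,2)&(4,2)\\ \hline
\gamma&0.562&0.513&0.345&0.254\\
\delta_*&0.455&0.167&0.151&0.065
\end{array}
\]
\end{example}

\section*{Conclusion}
For every fixed alphabet size $q\ge2$ and read length $b\geq2$, we have found the exponential growth rate of the largest $b$-symbol anticodes at each relative diameter in $(0,1)$. Products of a ball and a full space attain it. Balls alone attain it only up to $\delta_*$, even over the binary alphabet. It follows that an exponential improvement of the recurrence \eqref{rec} cannot come from a better anticode alone. The exact value of $M_b(n,D,q)$ and the structure of the optimal anticodes remain open.

\end{document}
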